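# Sparsify Once for Nonlinear Message Passing: Optimal Graph Sparsifiers at Any Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph that is sparsified before training must serve network weights that are not yet known. Spectral sparsification gives such a guarantee when messages are linear. This paper gives one for nonlinear messages, with no increase in the order of the number of edges. We prove that every weighted graph on $n$ nodes has a reweighted subgraph with $O(n/\epsilon^2)$ edges that preserves, in the dual energy norm, all antisymmetric inner-product messages of all dimensions at once. The size is optimal, and the linear case is the existence theorem of Batson, Spielman and Srivastava. This one subgraph preserves antisymmetric one-hidden-layer messages and attention-weighted diffusion at any width. For nonexpansive, strongly monotone diffusion networks, the error is also independent of depth. We further show that degree-based sampling preserves every one-hidden-layer message, layer by layer, without a spectral gap. With two hidden layers, no graph admits a nontrivial guarantee that is independent of width.

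## 1 Introduction

The cost of aggregation in a Graph Neural Network (GNN) grows with the number of edges. DSpar (Anonymous) reduces this cost by sampling edges according to node degrees, once, and keeping the sample throughout training and inference. Its analysis shows that the sample is a spectral sparsifier and then bounds the error of a graph convolution. That bound concerns one layer with linear messages, and it is inversely proportional to the spectral gap.

Two lines of work bear on these restrictions. **The first line** studies spectral sparsifiers (Spielman & Srivastava, 2011; Batson et al., 2012). It reaches the optimal size $O(n/\epsilon^2)$ on every graph, but its guarantee concerns a linear operator. Many GNNs apply a nonlinearity on each edge, to both endpoints jointly (Gilmer et al., 2017; Eliasof et al., 2021). **The second line** sparsifies sums of nonlinear losses (Jambulapati et al., 2023; 2024). It preserves the values of a given objective, at the price of logarithmic factors in $n$. A GNN needs the aggregated vector at every node, for a message function that is learned after the edges have been removed. This leads to the question:

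***Can one graph with $O(n/\epsilon^2)$ edges replace the original for nonlinear message passing, whatever the features, weights, width and depth?***

We answer positively for a broad class of messages, and show that some restriction on the class is necessary. The contributions are as follows.

- We prove a nonlinear sparsification theorem of optimal size (Theorem 1). The subgraph depends only on the graph and on $\epsilon$. The proof uses no barrier function, matrix concentration or effective resistance.
- We derive width-independent guarantees for MLP and attention messages (Theorem 2), and depth-independent guarantees for nonlinear diffusion networks (Theorem 3).
- We separate one hidden layer from two. DSpar handles the former on every graph (Theorem 4). The latter forces any sparsifier of any graph to keep almost all of its edge weight (Theorem 7).

## 2 Preliminary Analysis

Let $\mathcal G=(V,E,w)$ be an undirected graph with $n$ nodes, $m$ edges, positive weights and no isolated nodes. Write $d_v$ for the weighted degree, $D$ for the degree matrix and $L$ for the unnormalized Laplacian. Orient each edge $e=(u,v)$ arbitrarily. For a function $h$ from $V$ to a Hilbert space, put $\Delta_eh=h_u-h_v$ and

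$$\|h\|_L^2=\sum_e w_e\|\Delta_eh\|^2,\qquad \|h\|_D^2=\sum_v d_v\|h_v\|^2,\qquad \|h\|_\infty=\max_v\|h_v\|.$$

We have $\|h\|_L\le\sqrt2\|h\|_D$. Matrix norms are spectral norms. The letter $C$ denotes absolute constants, and $0<\epsilon\le 1/2$.

A reweighted subgraph $\mathcal G'$ is given by weights $w'_e\ge0$, and its size is the number of nonzero weights. Primes mark quantities computed with $w'$. It is an *$\epsilon$-spectral sparsifier* if $(1-\epsilon)L\preceq L'\preceq(1+\epsilon)L$.

A message function $M$ defines the aggregation

$$\mathcal A(h)_v=\sum_u w_{uv}M(h_v,h_u).$$

We always arrange that $M(a,a)=0$, since the term $M(h_v,h_v)$ can be computed without edges. Mean aggregation is $D^{-1}\mathcal A$. Its sparse counterpart is $D^{-1}\mathcal A'$, with the original degrees.

A message is *antisymmetric* if $M(a,b)=-M(b,a)$, as in diffusion. In that case

$$\langle\mathcal A(h),z\rangle=\sum_{e=(u,v)}w_e\langle M(h_u,h_v),\Delta_ez\rangle .$$

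We say that $\mathcal G'$ *preserves $M$ with constant $K$* if

$$|\langle\mathcal A'(h)-\mathcal A(h),z\rangle|\le K\epsilon\,\|h\|_L\|z\|_L\qquad\text{for all }h,z. \tag{1}$$

For $M(a,b)=a-b$ and $K=1$, this is exactly spectral sparsification. It implies the one-layer bound $\|D^{-1}(\mathcal A'(h)-\mathcal A(h))\|_D\le2K\epsilon\|h\|_D$. It is much stronger on slowly varying functions, which are the ones that survive many layers.

## 3 Nonlinear Graph Sparsification

### 3.1 A sparsifier of optimal size

**Theorem 1** (Proof in Appendix A.1)**.** *Every weighted graph has a reweighted subgraph with at most $Cn/\epsilon^2$ edges and the following property. For every real Hilbert space $\mathcal H$, all $f,g:V\to\mathcal H$ and all $z:V\to\mathbb R$,*

$$\Big|\sum_{e=(u,v)}(w'_e-w_e)\big(\langle f_u,g_v\rangle-\langle f_v,g_u\rangle\big)\Delta_ez\Big|\le\epsilon\big(\|f\|_\infty\|g\|_L+\|g\|_\infty\|f\|_L\big)\|z\|_L. \tag{2}$$

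Taking $\mathcal H=\mathbb R$ and $g\equiv1$ shows that $\mathcal G'$ is an $\epsilon$-spectral sparsifier. Taking $f=\sin x$ and $g=\cos x$ shows that it preserves the Kuramoto coupling $\sin(x_u-x_v)$ at every state $x$. Since $f$ and $g$ are arbitrary, they may be nonlinear feature maps of embeddings that were computed on $\mathcal G'$ itself.

### 3.2 Which messages are preserved?

A one-hidden-layer message has the form

$$\operatorname{mlp}(a,b)=U\sigma(W_1a+W_2b+\beta),$$

where $\sigma$ acts coordinatewise. Following Barron (1993), we write $B(\sigma)\le B$ if, for some nonnegative measure $\nu$,

$$\sigma(y)=c_0+c_1y+\int\big(\cos(\omega y+\varphi(\omega))-\cos\varphi(\omega)\big)\,d\nu(\omega),\qquad |c_1|+\int|\omega|\,d\nu\le B .$$

For example, $B(\sin)\le1$. Also $B(\tanh)\le1$, because $\tanh'$ is the characteristic function of a symmetric probability density.

**Theorem 2** (Proof in Appendix A.2)**.** *The subgraph of Theorem 1 preserves all the following messages, for all widths, weights and biases.*

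*(a) $M(a,b)=\operatorname{mlp}(a,b)-\operatorname{mlp}(b,a)$ where $B(\sigma)\le B$, with $K=B\|U\|(\|W_1\|+\|W_2\|)$.*

*(b) The same message where $\sigma=\mathrm{ReLU}$ and $W_2=-W_1$, with $K=C\log(1/\epsilon)\|U\|\|W_1\|$.*

*(c) $M(a,b)=\exp(a^\top Sb)\,W(a-b)$ where $S$ is symmetric, on inputs satisfying $\|h\|_\infty\le1$, with $K=C(1+\|S\|)e^{\|S\|}\|W\|$.*

### 3.3 Why does the error not grow with depth?

Consider nonlinear diffusion layers of the kind used by Eliasof et al. (2021):

$$h^{(l+1)}_v=\phi_l\Big(h_v^{(l)}-\frac1{2d_v}\sum_uw_{uv}\,W_l^\top\psi_l\big(W_l(h^{(l)}_v-h^{(l)}_u)\big)\Big). \tag{3}$$

Here $\|W_l\|\le1$, and $\phi_l$ is any 1-Lipschitz map with $\phi_l(0)=0$. The map $\psi_l$ acts coordinatewise. Each coordinate is an odd Lipschitz function $\psi$ with slopes in $[\rho,1]$, where $\rho>0$, such that the scalar message $\psi(a-b)$ is preserved with constant $K$.

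By Theorem 2(a), the activation $\psi(y)=\rho y+(1-\rho)\tanh y$ has $K=1$. The linear case, written for $H=D^{1/2}h$, contains the convolution in DSpar's proof up to a factor of 2.

**Theorem 3** (Proof in Appendix A.3)**.** *Run (3) from the same input on $\mathcal G$ and on the subgraph of Theorem 1. At every depth $T$,*

$$\|h^{(T)}-h'^{(T)}\|_D\le\frac{5K\epsilon}{\rho}\,\|h^{(0)}\|_D .$$

The error made by a layer is controlled by the energy that it dissipates, and the total dissipation is bounded.

The bound holds for all weights simultaneously, so it also applies to training. Suppose that the loss is 1-Lipschitz in $\|\cdot\|_D$ and that $\|h^{(0)}\|_D\le1$. A network whose loss on $\mathcal G'$ is within $\eta$ of the best in this class is then within $\eta+10K\epsilon/\rho$ of the best on $\mathcal G$.

### 3.4 What can be done from degrees alone?

For a single layer, a cheap sampler suffices and antisymmetry is unnecessary. DSpar draws $Q$ edges independently with probabilities $\pi_e=w_e(1/d_u+1/d_v)/n$. Each draw of $e$ adds $w_e/(Q\pi_e)$ to $w'_e$.

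**Theorem 4** (Proof in Appendix A.4)**.** *Let $0<\lambda\le1/2$ and $Q\ge15n\lambda^{-2}\log n$. On every graph, the following holds with probability at least $1-1/n$. For all 1-Lipschitz $\sigma$, all widths, weights and biases, and all $h$, the message $M(a,b)=\operatorname{mlp}(a,b)-\operatorname{mlp}(a,a)$ satisfies*

$$\|D^{-1}(\mathcal A'(h)-\mathcal A(h))\|_D\le C\lambda\sqrt{\log(1/\lambda)}\;\|U\|\|W_2\|\,\|h\|_D .$$

*The same conclusion holds for every $(\lambda/2)$-spectral sparsifier.*

## 4 Related Works and Discussion

**Graph Sparsification.** Batson et al. (2012) obtained spectral sparsifiers of linear size. Reis & Rothvoss (2020) recovered this size by repeated partial coloring. We follow their outer iteration and use the projection argument of Rothvoss (2017). Jambulapati et al. (2023; 2024) treat sums of norms and generalized linear models. Their results are not limited to graphs, but they preserve objective values and have polylogarithmic factors in the size.

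**Guarantees for GNNs and nonlinear dynamics.** Joly & Keriven (2024) give message-passing guarantees for graph coarsening. Krishnagopal (2026) studies the geometry of representations under spectral sparsification. Sun et al. (2026) adapt the sample to given features for one linear propagation step, and Shirzad et al. (2024) adapt it to given attention scores. Fitz-Gibbon et al. (2026) design a sparsifier for linear diffusion and test it empirically on the Kuramoto model. We know of no earlier sparsifier of optimal size with the guarantee (1) for nonlinear messages.

**Proof ingredients.** Adding random copies of vectors to estimate a sum goes back to stable sketches (Indyk, 2006), and was developed for Lévy processes by Pettie & Wang (2025). Encoding rounded displacements along a tree appears in metric compression (Indyk & Wagner, 2017). We also use the sampling lemma of Karger et al. (1995) and chaining with entropy (Russo & Zou, 2016; Asadi et al., 2018). The new step combines these tools to control all mixtures of the nonlinear constraints (Lemmas 3 and 4).

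### 4.1 Comparison to spectral sparsifiers

The spectral guarantee has a nonlinear consequence of its own, but it loses a square root.

**Proposition 5** (Proof in Appendix A.5)**.** *Let $0<\delta\le1$. Every $\delta$-spectral sparsifier satisfies (2) with $12\sqrt\delta$ in place of $\epsilon$. Some $\delta$-spectral sparsifier violates (2) for every $\epsilon<\sqrt{\delta/8}$.*

Thus the algorithm of Batson et al. achieves (2) in polynomial time with $O(n/\epsilon^4)$ edges. The optimal size does not follow from its guarantee.

### 4.2 Limitations

Theorem 1 is an existence result with a very large constant. Theorem 3 needs nonexpansive layers and strongly monotone activations, and it does not cover deep attention networks. The attention in Theorem 2(c) has no softmax denominator. Embedding errors are measured in the degree-weighted norm. We report no experiments.

## 5 Lower Bounds

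Two questions remain.

- **Q1**: Can the number of edges in Theorem 1 be reduced?
- **Q2**: Do width-independent guarantees extend to deeper message functions?

The answer to **Q1** is the familiar bound for spectral sparsifiers, whose short proof we include.

**Proposition 6** (Proof in Appendix A.6)**.** *On the unweighted complete graph, (2) requires $\Omega(\min\{n^2,n/\epsilon^2\})$ edges.*

The answer to **Q2** is negative on every graph. A second hidden layer can recognize exactly which edges were removed.

**Theorem 7** (Proof in Appendix A.7)**.** *Let $\mathcal G'$ be any reweighted subgraph of any graph, and let $E_0$ be the set of removed edges. There are unit-norm features $h$ and a message*

$$M(a,b)=W_3\,\mathrm{ReLU}\big(W_2\,\mathrm{ReLU}(W_1(a-b))\big)$$

*of width $O(n^2)$, with all $\|W_i\|\le1$, such that*

$$\|D^{-1}(\mathcal A'(h)-\mathcal A(h))\|_D\ge\frac{w(E_0)}{4w(E)}\,\|h\|_D .$$

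On an unweighted graph, relative error $\epsilon$ for this class therefore requires $(1-4\epsilon)m$ edges.

## 6 Conclusions and Future Work

Preserving all antisymmetric inner-product messages takes the same number of edges, up to a constant, as preserving the Laplacian. Open problems include (1) constructing the subgraph of Theorem 1 in polynomial time; (2) deciding whether linear size suffices for (1) over all odd 1-Lipschitz scalar couplings.

## References

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

Anonymous. DSpar: Embarrassingly simple strategy for efficient GNN training and inference via degree-based sparsification. Manuscript.

A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

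J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

M. Eliasof, E. Haber, and E. Treister. PDE-GCN: Novel architectures for graph neural networks motivated by partial differential equations. *NeurIPS*, 2021.

E. Fitz-Gibbon, M. Jerdee, Y. Zhang, R. Braun, and C. Moore. Dynamics-preserving graph sparsification. arXiv:2611.23176, 2026.

J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, and G. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.

P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.

P. Indyk and T. Wagner. Near-optimal (Euclidean) metric compression. *SODA*, 2017.

A. Jambulapati, J. Lee, Y. Liu, and A. Sidford. Sparsifying sums of norms. *FOCS*, 2023.

A. Jambulapati, J. Lee, Y. Liu, and A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.

A. Joly and N. Keriven. Graph coarsening with message-passing guarantees. arXiv:2405.18127, 2024.

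D. Karger, P. Klein, and R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 1995.

S. Krishnagopal. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.

S. Pettie and D. Wang. Sketching, moment estimation, and the Lévy–Khintchine representation theorem. *ITCS*, 2025.

V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 2017.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

H. Shirzad, H. Lin, B. Venkatachalam, A. Velingker, D. Woodruff, and D. Sutherland. Even sparser graph transformers. arXiv:2411.16278, 2024.

J. Z. Sun, Z. Wang, and K. Xu. Feature-aware edge sampling for approximate one-step Laplacian propagation. arXiv:2611.16169, 2026.

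D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# A Theory

### A.1 Proof of Theorem 1

**Proof Sketch.** We repeatedly remove a constant fraction of the edges. By duality, one step is possible if a Gaussian vector correlates weakly with every mixture of constraints. A mixture can have arbitrarily many parameters. We replace it by a random superposition, which uses three real numbers per node and weight scale. Along a heavy spanning forest, all scales together have entropy $O(n)$ at any fixed precision.

Throughout, $\gamma$ is a standard Gaussian vector in $\mathbb R^E$. We use two standard Gaussian inequalities.

- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(G_i-G_j)^2\le\mathbb E(G'_i-G'_j)^2$ for all $i,j$, then $\mathbb E\sup G_i\le\mathbb E\sup G'_i$.
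- **Concentration.** A 1-Lipschitz function of $\gamma$ exceeds its mean by more than $r$ with probability at most $e^{-r^2/2}$. The same holds for its median.

**Step 1: Probes and mixtures.** Complex inner products are linear in the first argument. A *probe* is a pair $(X,z)$, where $X$ assigns a unit vector in $\mathbb C^n$ to each node and $z\in\mathbb R^V$. We will find $w'$ such that every probe satisfies

$$\Big|\sum_{e=(u,v)}(w'_e-w_e)\operatorname{Im}\langle X_u,X_v\rangle\,\Delta_ez\Big|\le\epsilon\|X\|_L\|z\|_L. \tag{4}$$

This covers unit vectors in any complex Hilbert space, since $n$ vectors span at most $n$ dimensions.

Inequality (4) implies (2) with $3\epsilon$ in place of $\epsilon$. Indeed, by homogeneity we may assume $\|f\|_\infty=\|g\|_\infty=1$. Put

$$y_v=(g_v+if_v)/2,\qquad X_v=\big(y_v,\sqrt{1-\|y_v\|^2}\big).$$

Then $4\operatorname{Im}\langle X_u,X_v\rangle=\langle f_u,g_v\rangle-\langle f_v,g_u\rangle$. Since $\|y_v\|^2\le1/2$, the last coordinate is 1-Lipschitz in $y_v$. Hence $\|X\|_L^2\le(\|f\|_L^2+\|g\|_L^2)/2$, which gives the claim.

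For a probe, define

$$q_e=w_e\operatorname{Im}\langle X_u,X_v\rangle\Delta_ez,\qquad p_e=w_e\big(\|\Delta_eX\|^2+(\Delta_ez)^2\big),\qquad p=\sum_ep_e .$$

We have $|q_e|\le p_e/2$, because $|\operatorname{Im}\langle X_u,X_v\rangle|\le\|\Delta_eX\|$.

A *mixture* $\mu$ is a finitely supported nonnegative measure on probes. We write $q_e(\mu)$, $p_e(\mu)$ and $p(\mu)$ for the integrals of these quantities. Let $\mathcal M$ be the set of mixtures with $p(\mu)\le m$. It contains the zero measure.

**Step 2: Superposition.** Fix $\mu$ and $t>0$. Draw probes $(X^j,z^j)$ from a Poisson process with intensity $t\mu$. Independently, with probability $1/2$, replace each one by $(\overline{X^j},-z^j)$. The *superposition at scale $t$* is

$$\Psi_v=\bigotimes_jX^j_v,\qquad Z_v=\sum_jz^j_v,$$

where an empty product is 1. Each $\Psi_v$ is a unit vector.

**Lemma 1.** *For $e=(u,v)$, let $\alpha=\exp(-\frac t2\int\|\Delta_eX\|^2d\mu)$. Then*

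$$\mathbb E\langle\Psi_u,\Psi_v\rangle=\alpha,\qquad \mathbb E\big[\Delta_eZ\operatorname{Im}\langle\Psi_u,\Psi_v\rangle\big]=\frac{\alpha t}{w_e}q_e(\mu),$$

$$\mathbb E\big[\|\Delta_e\Psi\|^2+(\Delta_eZ)^2\big]\le\frac t{w_e}p_e(\mu).$$

*Proof.* Write $\kappa_j=\langle X^j_u,X^j_v\rangle$, so that $\langle\Psi_u,\Psi_v\rangle=\prod_j\kappa_j$. Averaging over the random replacement turns $\kappa$ into $\operatorname{Re}\kappa=1-\|\Delta_eX\|^2/2$. It turns $\kappa\Delta_ez$ into $i\operatorname{Im}(\kappa)\Delta_ez$.

If $N$ is Poisson with mean $\Lambda$, then $\mathbb Ex^N=e^{-\Lambda(1-x)}$ and $\mathbb E[Nx^{N-1}]=\Lambda e^{-\Lambda(1-x)}$. Conditioning on the number of probes therefore gives both identities.

Finally, $\mathbb E\|\Delta_e\Psi\|^2=2(1-\alpha)\le t\int\|\Delta_eX\|^2d\mu$. The random signs give $\mathbb E(\Delta_eZ)^2=t\int(\Delta_ez)^2d\mu$. ∎

Let $t_e$ be the power of two in $(w_e/2,w_e]$. Denote the first two expectations in Lemma 1 at $t=t_e$ by $\alpha_e$ and $\beta_e$. Then

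$$q_e(\mu)=\frac{w_e}{t_e}\cdot\frac{\beta_e}{\alpha_e},\qquad e^{-p_e(\mu)/2}\le\alpha_e\le1,\qquad|\beta_e|\le p_e(\mu)/2. \tag{5}$$

**Step 3: A forest.** Set $R=24\cdot10^4$ and assume $m\ge Rn$. For $\mu\in\mathcal M$, call $e$ *good* if $p_e(\mu)\le R$. At most $m/R$ edges are not good.

Given $S\subseteq E$, build a forest $F=F(\mu,S)$ as follows. Scan the good edges in decreasing order of weight, with ties broken in a fixed way. Add an edge if it belongs to $S$ and joins two different components. Call $e\in E$ *covered* if its endpoints are joined in $F$ by a path whose weights are all at least $w_e$.

Suppose that $S$ contains each edge independently with probability $Rn/m$. Whenever the scan meets an edge joining different components, it adds that edge with this conditional probability. It adds fewer than $n$ edges in total, and every other good edge is covered. Hence, for each fixed $\mu$,

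$$\mathbb E_S\,\#\{e: e\text{ is not both good and covered}\}\le 2m/R. \tag{6}$$

For fixed $S$, define $a(\mu),b(\mu)\in\mathbb R^E$ by $a_e=1-\alpha_e$ and $b_e=\beta_e$ on covered edges, and $a_e=b_e=0$ elsewhere.

**Step 4: Entropy.** Let $\mathsf H$ denote Shannon entropy, in nats.

**Lemma 2.** *(i) If $T$ is a discrete random variable, possibly dependent on $\gamma$, and the vector $y$ is a function of $T$, then $\mathbb E\langle\gamma,y\rangle\le\sqrt{2\mathsf H(T)\,\mathbb E\|y\|^2}$.*

*(ii) If $N$ is integer-valued and $\mathbb E|N|\le x$, then $\mathsf H(N)\le3\sqrt x$.*

*Proof.* (i) On an event $\{T=\tau\}$ of probability $P$, the vector $y$ is constant. Jensen's inequality gives

$$\exp\big(s\,\mathbb E[\langle\gamma,y\rangle\mid T=\tau]\big)\le e^{s^2\|y\|^2/2}/P .$$

Optimizing over $s$ bounds the conditional mean by $\|y\|\sqrt{2\log(1/P)}$. Average over $\tau$ and apply Cauchy–Schwarz.

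(ii) The geometric law maximizes entropy on the nonnegative integers for a given mean. Thus $\mathsf H(|N|)\le\log(1+x)+x\log(1+1/x)\le2\sqrt x$. The sign adds at most $\Pr(N\ne0)\le\min(1,x)\le\sqrt x$. ∎

**Lemma 3.** *For every fixed $S$, both $\mathbb E\sup_{\mu\in\mathcal M}\langle\gamma,a(\mu)\rangle$ and $\mathbb E\sup_{\mu\in\mathcal M}\langle\gamma,b(\mu)\rangle$ are at most $C\sqrt{m(|S|+n)}$.*

*Proof.* Both sets of vectors are bounded, so it suffices to treat finite subfamilies of $\mathcal M$. Let $\mu=\mu(\gamma)$ be a maximizer in such a subfamily. Given $\gamma$, use fresh randomness to draw a superposition $(\Psi,Z)$ of $\mu$ at each scale $t\in\{t_e:e\in E\}$.

*Reduction to three coordinates.* Let $F_t$ consist of the edges of $F$ of weight at least $t$. In each component of $(V,F_t)$, take the least node $r$ as root. Let $\Gamma$ be $\Psi_r$ plus a standard complex Gaussian vector in $\Psi_r^\perp$. Put $A_v=\langle\Psi_v,\Gamma\rangle$ for $v$ in that component.

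Conditionally on the superposition, $\mathbb E\Gamma\Gamma^*=I$. So, within a component and under this conditioning,

$$A_r=1,\quad\mathbb EA_u\overline{A_v}=\langle\Psi_u,\Psi_v\rangle,\quad\mathbb E|A_u-A_v|^2=\|\Psi_u-\Psi_v\|^2,\quad\mathbb E|A_v|^4\le2. \tag{7}$$

For the last bound, note that $A_v$ is a constant $c$ plus a complex Gaussian of variance $1-|c|^2$. Define

$$Y_v(t)=(\operatorname{Re}A_v,\ \operatorname{Im}A_v,\ Z_v-Z_r)\in\mathbb R^3 .$$

Every root has the value $(1,0,0)$. Edges of $F$ are good, so Lemma 1 gives

$$\mathbb E\big[\|\Delta_eY(t)\|^2\mid\gamma\big]\le Rt/w_e\qquad(e\in F_t). \tag{8}$$

The endpoints of a covered edge $e=(u,v)$ lie in one component of $F_{t_e}$. Using scale $t_e$, put

$$\zeta_e=1-\operatorname{Re}(A_u\overline{A_v}),\qquad\xi_e=\Delta_eZ\,\operatorname{Im}(A_u\overline{A_v}).$$

Set both to zero on uncovered edges. By Lemma 1 and (7), $\mathbb E[\zeta\mid\gamma]=a(\mu)$ and $\mathbb E[\xi\mid\gamma]=b(\mu)$. It remains to bound $\mathbb E\langle\gamma,\zeta\rangle$ and $\mathbb E\langle\gamma,\xi\rangle$.

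*Encoding.* Let $\upsilon$ be an independent uniform variable in $[0,1]$. For $k\ge0$, put $N^k_v(t)=\lfloor2^kY_v(t)+\upsilon\rfloor$ coordinatewise, and

$$Y^k_v(t)=(1,0,0)+2^{-k}\big(N^k_v(t)-N^k_r(t)\big).$$

Each coordinate of $Y^k_v(t)$ is within $2^{-k}$ of the corresponding coordinate of $Y_v(t)$.

Let $T_k$ record $F$ and the integer vectors $\Delta_eN^k(t)$, for all scales $t$ and all $e\in F_t$. This code determines the covered edges. By summation along paths, it also determines every $Y^k_v(t)$.

For real $x,y$ we have $\mathbb E|\lfloor x+\upsilon\rfloor-\lfloor y+\upsilon\rfloor|=|x-y|$. The forest is a function of $\gamma$. Hence (8) shows that, conditionally on $F$, each coordinate of $\Delta_eN^k(t)$ has mean absolute value at most $2^k\sqrt{Rt/w_e}$. Since $F\subseteq S$, subadditivity of entropy and Lemma 2(ii) give

$$\mathsf H(T_k)\le|S|\log2+\mathbb E\sum_{e\in F}\ \sum_{j\in\mathbb Z:\,2^j\le w_e}9\cdot2^{k/2}\Big(\frac{R\,2^j}{w_e}\Big)^{1/4}\le|S|+C2^{k/2}n. \tag{9}$$

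The inner sum is geometric, so the number of weight scales does not appear.

*Chaining.* Define $\zeta^k,\xi^k$ by using $Y^k$ in place of $Y$. They are functions of $T_k$. On a covered edge,

$$|\zeta^k_e-\zeta_e|+|\xi^k_e-\xi_e|\le C2^{-k}(1+|\Delta_eZ|)(1+|A_u|)(1+|A_v|).$$

The same expression with $k=0$ bounds $|\zeta_e|+|\xi_e|$. Square, condition on the superposition to apply (7), and then apply Lemma 1. Given $\gamma$, the resulting second moment is at most $C4^{-k}(1+p_e(\mu))$.

Recall that $p(\mu)\le m$, and put $\xi^{-1}=0$. Then $\xi^k\to\xi$ in mean square, and

$$\mathbb E\|\xi^k-\xi^{k-1}\|^2\le C4^{-k}m\qquad(k\ge0).$$

This difference is a function of $(T_k,T_{k-1})$, where $T_{-1}$ is constant. Lemma 2(i) and (9) yield

$$\mathbb E\langle\gamma,\xi\rangle\le C\sum_{k\ge0}2^{-k}\sqrt{m(|S|+2^{k/2}n)}\le C\sqrt{m(|S|+n)} .$$

The same calculation applies to $\zeta$. ∎

**Step 5: All mixtures at once.** For $J\subseteq E$, a subscript $J$ sets the coordinates outside $J$ to zero.

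**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $m\ge Rn$, $\eta=C_0\sqrt{n/m}$ and $J\subseteq E$. With probability at least $1/2$, every mixture $\mu$ satisfies*

$$\langle\gamma_J,q(\mu)\rangle\le\eta\,p(\mu)+0.1\sqrt m\,\|q(\mu)_J\|. \tag{10}$$

*Proof.* Let $\operatorname{clip}_R$ denote truncation to $[-R,R]$. The function

$$\Phi(a,b)=\frac{\operatorname{clip}_R(b)}{\max(1-a,e^{-R})}$$

is $C$-Lipschitz on $[0,1]\times\mathbb R$. For $\mu\in\mathcal M$, define $\tilde q_e(\mu,S)=(w_e/t_e)\Phi(a_e,b_e)$. By (5), $\tilde q_e=\theta_eq_e(\mu)$ for some $\theta_e\in[0,1]$, and we may take $\theta_e=1$ on good covered edges.

Put $\mathcal W_S=\sup_{\mu\in\mathcal M}\langle\gamma_J,\tilde q(\mu,S)\rangle$, which is nonnegative. Compare this process with $C(\langle\gamma',a(\mu)\rangle+\langle\gamma'',b(\mu)\rangle)$, where $\gamma',\gamma''$ are independent standard Gaussian vectors. Since $w_e/t_e\le2$, Sudakov–Fernique and Lemma 3 give $\mathbb E_\gamma\mathcal W_S\le C\sqrt{m(|S|+n)}$.

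Now average over the random set $S$ of Step 3, which has expected size $Rn$. The function $\mathcal W=\mathbb E_S\mathcal W_S$ of $\gamma$ has mean at most $C\sqrt{mn}$. By Markov's inequality, with probability at least $1/2$ we have both

$$\mathcal W\le C_0\sqrt{mn}\qquad\text{and}\qquad\sum_e\gamma_e^4\le12m .$$

Fix such a $\gamma$ and any $\mu\in\mathcal M$. Let $\bar\theta_e=\mathbb E_S\theta_e$. By (6), $\sum_e(1-\bar\theta_e)^4\le2m/R$. Hölder's inequality gives

$$\begin{aligned}\langle\gamma_J,q(\mu)\rangle&\le\mathcal W+\sum_{e\in J}(1-\bar\theta_e)\gamma_eq_e(\mu)\\&\le\eta m+(2m/R)^{1/4}(12m)^{1/4}\|q(\mu)_J\| .\end{aligned}$$

This is (10) when $p(\mu)=m$. Scaling $\mu$ gives it whenever $p(\mu)>0$. If $p(\mu)=0$, then $q(\mu)=0$. ∎

**Step 6: Removing a constant fraction of the edges.** Let

$$\mathcal K=\{s\in\mathbb R^E:\langle s,q\rangle\le\eta p\text{ for every probe}\}.$$

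This set is closed and convex. Replacing $z$ by $-z$ shows that it is symmetric. Put $c=10^{-5}$.

**Lemma 5.** *If $m/n$ exceeds a sufficiently large absolute constant, some $s\in\mathcal K\cap[-1,1]^E$ has at least $cm/2$ coordinates equal to $-1$.*

*Proof.* Let $\mathcal K_J$ be the set of vectors in $\mathcal K$ supported on $J$. We first show that (10) implies $\operatorname{dist}(\gamma_J,\mathcal K_J)\le0.1\sqrt m$.

Fix finitely many probes, and let $\mu$ range over probability measures on them. Let $y$ range over the ball of radius $0.1\sqrt m$ in $\mathbb R^J$. The minimax theorem gives

$$\min_y\max_\mu\big[\langle\gamma_J-y,q(\mu)\rangle-\eta p(\mu)\big]=\max_\mu\big[\langle\gamma_J,q(\mu)\rangle-0.1\sqrt m\|q(\mu)_J\|-\eta p(\mu)\big]\le0 .$$

By compactness of the ball, one $y$ works for all probes. Then $\gamma_J-y\in\mathcal K_J$, as claimed.

For $I\subseteq E$ with $|I|\le cm$, put $J=E\setminus I$. Apply concentration with $r=0.05\sqrt m$ to $\|\gamma_I\|$ and to $\operatorname{dist}(\gamma_J,\mathcal K_J)$. Except with probability $2e^{-m/800}$,

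$$\operatorname{dist}(\gamma,\mathcal K_J)\le\|\gamma_I\|+\operatorname{dist}(\gamma_J,\mathcal K_J)\le0.21\sqrt m. \tag{11}$$

There are at most $\exp(cm(1+\log(1/c)))\le e^{m/1600}$ such sets $I$. Thus (11) holds for all of them with probability tending to 1 as $m\to\infty$.

Also $\mathbb E(|\gamma_e|-1)_+^2>0.15$. By the law of large numbers, $\operatorname{dist}(\gamma,[-1,1]^E)\ge0.3\sqrt m$ with probability tending to 1. Fix a $\gamma$ with both properties.

Let $s$ be the point of $\mathcal K\cap[-1,1]^E$ nearest to $\gamma$, and let $I=\{e:|s_e|=1\}$. By convexity, $s$ remains the nearest point when the inactive cube constraints are removed. The enlarged set contains $\mathcal K_{E\setminus I}$. If $|I|\le cm$, then (11) gives $\|\gamma-s\|\le0.21\sqrt m$, a contradiction. Hence $|I|>cm$, and one of $s,-s$ has the required property. ∎

**Step 7: Iteration.** Replace $w_e$ by $w_e(1+s_e)$. The weights remain nonnegative, and a fraction at least $c/2$ of them vanish. For every probe,

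$$|\langle s,q\rangle|\le\eta(\|X\|_L^2+\|z\|_L^2).$$

Rescaling $z$ improves the right side to $2\eta\|X\|_L\|z\|_L$.

Take $X_v=e^{i\tau z_v}$, divide by $\tau$, and let $\tau\to0$. This shows that the step changes $\|z\|_L^2$ by a factor within $1\pm2\eta$. Summing over real coordinates gives the same for $\|X\|_L^2$.

Repeat the step on the remaining edges while their number $m_j$ exceeds $C_1n/\epsilon^2$. These numbers decrease geometrically. For large enough $C_1$, Lemma 5 applies at every step, and the errors $\eta_j=C_0\sqrt{n/m_j}$ sum to at most $\epsilon/4$. Squared energy norms then never exceed $e^{\epsilon/2}\le2$ times their original values. The total error is at most $\sum_j4\eta_j\|X\|_L\|z\|_L$, which proves (4). Running the construction with $\epsilon/3$ proves Theorem 1. ∎

### A.2 Proof of Theorem 2

(a) For neuron $j$, put $x_v=(W_1h_v+\beta)_j$, $y_v=(W_2h_v)_j$ and $z^j_v=(U^\top z_v)_j$. Its contribution on an edge is

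$$\big(\sigma(x_u+y_v)-\sigma(x_v+y_u)\big)\Delta_ez^j .$$

The linear part of $\sigma$ gives $c_1(\Delta_ex-\Delta_ey)\Delta_ez^j$, which is controlled by the spectral guarantee. For frequency $\omega$, apply (2) to

$$f_v=\big(\cos(\omega x_v+\varphi),\sin(\omega x_v+\varphi)\big),\qquad g_v=(\cos\omega y_v,-\sin\omega y_v).$$

These are unit vectors with $\langle f_u,g_v\rangle=\cos(\omega(x_u+y_v)+\varphi)$. They satisfy $\|f\|_L\le|\omega|\|x\|_L$ and $\|g\|_L\le|\omega|\|y\|_L$. After integration, the error of the neuron is at most $\epsilon B(\|x\|_L+\|y\|_L)\|z^j\|_L$. Cauchy–Schwarz over $j$ proves (a).

In particular, for odd $\psi$ with $B(\psi)\le B$, the scalar message $\psi(a-b)$ is preserved with constant $B$.

(b) We have

$$\mathrm{ReLU}(\beta+y)-\mathrm{ReLU}(\beta-y)=y+\operatorname{sign}(\beta)\operatorname{clip}_{|\beta|}(y).$$

By rescaling the input, it suffices to treat $\operatorname{clip}_1$. For a standard normal variable $N$, let

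$$\psi(y)=\mathbb E\operatorname{clip}_1(y+\epsilon N)=\frac2\pi\int_0^\infty\frac{\sin\omega}{\omega^2}e^{-\epsilon^2\omega^2/2}\sin(\omega y)\,d\omega .$$

Then $B(\psi)\le C\log(1/\epsilon)$.

Moreover, $|\psi(y)-\operatorname{clip}_1(y)|\le2\epsilon|y|$. For $|y|\ge1/2$, this holds because the difference is at most $\epsilon$. For $|y|\le1/2$, both functions vanish at zero and their derivatives differ by at most $\Pr(|\epsilon N|\ge1/2)\le2\epsilon$.

The remainder therefore contributes at most

$$2\epsilon\sum_e(w_e+w'_e)|\Delta_ex||\Delta_ez^j|\le6\epsilon\|x\|_L\|z^j\|_L .$$

Sum over neurons as in (a).

(c) Let $s=\|S\|$, and factor $S=P_1^\top P_2$ with $\|P_1\|=\|P_2\|=\sqrt s$. The map $\mathcal E(a)=\bigoplus_{j\ge0}a^{\otimes j}/\sqrt{j!}$ satisfies $\langle\mathcal E(a),\mathcal E(b)\rangle=e^{\langle a,b\rangle}$. Its derivative at $a$ in direction $y$ has squared norm $e^{\|a\|^2}(\|y\|^2+\langle a,y\rangle^2)$. Thus, on the unit ball, each map $a\mapsto\mathcal E(P_ja)$ is bounded by $e^{s/2}$ and is $(1+s)e^{s/2}$-Lipschitz.

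For a standard Gaussian vector $\omega$, put $\tau_\omega(a)=e^{\|a\|^2/2}\sin\langle\omega,a\rangle$. Gaussian integration by parts gives $\mathbb E[\omega\tau_\omega(a)]=a$. On the unit ball, $|\tau_\omega|\le\sqrt e$ and $\mathbb E|\tau_\omega(a)-\tau_\omega(b)|^2\le C\|a-b\|^2$.

Apply (2) to

$$f_v=\tau_\omega(h_v)\mathcal E(P_1h_v),\qquad g_v=\mathcal E(P_2h_v),\qquad z^\omega_v=\langle W\omega,z_v\rangle .$$

Since $S$ is symmetric, the edge term equals $e^{h_u^\top Sh_v}(\tau_\omega(h_u)-\tau_\omega(h_v))\Delta_ez^\omega$. Its mean is $\langle M(h_u,h_v),\Delta_ez\rangle$.

The root mean square of $\|f\|_\infty\|g\|_L+\|g\|_\infty\|f\|_L$ is at most $C(1+s)e^s\|h\|_L$. That of $\|z^\omega\|_L$ is at most $\|W\|\|z\|_L$. Cauchy–Schwarz completes the proof. ∎

### A.3 Proof of Theorem 3

Fix a layer and drop its index. Write $|h|=\|(Wh_v)_v\|_L$, so that $|h|\le\sqrt2\|h\|_D$. Let $\mathcal S(h)=h-\frac12D^{-1}\mathcal A(h)$, and define $\mathcal S'$ using $\mathcal A'$. Let $h,h'$ be the two inputs and put $\delta=h-h'$.

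Set $r_e=\psi(W\Delta_eh)-\psi(W\Delta_eh')$ and $I=\sum_ew_e\langle r_e,W\Delta_e\delta\rangle$. The bounds on the slopes give

$$\rho|\delta|^2\le I\le|\delta|^2,\qquad\sum_ew_e\|r_e\|^2\le I .$$

By Cauchy–Schwarz at each node, $\|D^{-1}(\mathcal A(h)-\mathcal A(h'))\|_D^2\le2I$. Hence $y=\mathcal S(h)-\mathcal S(h')$ satisfies

$$\|y\|_D^2\le\|\delta\|_D^2-I+\tfrac12I\le\|\delta\|_D^2-\tfrac\rho2|\delta|^2,\qquad|y|\le2|\delta|. \tag{12}$$

Repeat this calculation on $\mathcal G'$ for the pair $h',0$. The spectral guarantee gives $d'_v\le\frac32d_v$ and $L'\succeq L/2$, so

$$\|\mathcal S'(h')\|_D^2\le\|h'\|_D^2-\tfrac14\langle\mathcal A'(h'),h'\rangle\le\|h'\|_D^2-\tfrac\rho8|h'|^2. \tag{13}$$

Now put $x=\mathcal S(h')-\mathcal S'(h')$. Applying (1) to each neuron and summing gives $|\langle x,z\rangle_D|\le\frac12K\epsilon|h'||z|$ for all $z$. Taking $z=x$ yields $\|x\|_D^2\le\frac12K^2\epsilon^2|h'|^2$. Together with (12), this gives

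$$\begin{aligned}\|y+x\|_D^2&\le\|\delta\|_D^2-\tfrac\rho2|\delta|^2+2K\epsilon|h'||\delta|+\tfrac12K^2\epsilon^2|h'|^2\\&\le\|\delta\|_D^2+\frac{5K^2\epsilon^2}{2\rho}|h'|^2 .\end{aligned}$$

The map $\phi_l$ increases neither distances nor norms. By (13), the terms $|h'|^2$ sum over all layers to at most $8\|h^{(0)}\|_D^2/\rho$. The final squared error is therefore at most $20K^2\epsilon^2\rho^{-2}\|h^{(0)}\|_D^2$. ∎

### A.4 Proof of Theorem 4

We first establish

$$\|D^{-1/2}(L-L')D^{-1/2}\|\le\lambda. \tag{14}$$

For a $(\lambda/2)$-spectral sparsifier, this follows from $L\preceq2D$.

For DSpar, we use the matrix Bernstein inequality (Tropp, 2012). Consider independent centered symmetric $n\times n$ matrices of norm at most $b$, whose expected squares sum to a matrix of norm at most $s^2$. Their sum has norm at least $\lambda$ with probability at most $2n\exp(-\lambda^2/(2s^2+2b\lambda/3))$.

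Each draw adds a positive semidefinite matrix of norm exactly $n/Q$ to $D^{-1/2}L'D^{-1/2}$. The expected sum is at most $2I$. We may thus take $b=n/Q$ and $s^2=2n/Q$. The failure probability is at most $2n\exp(-\lambda^2Q/(5n))\le1/n$.

Assume (14), and let $P=D^{-1}(L-L')$. Then $P\mathbf1=0$, and $P$ has norm at most $\lambda$ with respect to $\|\cdot\|_D$. The diagonal of (14) gives $|d'_v-d_v|\le\lambda d_v$, so each row of $P$ has absolute sum at most 3. Also, $DP$ is symmetric.

For neuron $j$, let $x_v=(W_1h_v+\beta)_j$ and $y_v=(W_2h_v)_j$. Since $P\mathbf1=0$, its error at $v$ is

$$\sum_uP_{vu}\sigma(x_v+y_u)=\int_{\mathbb R}\sigma'(x_v+t)\,(P\mathbf1_{y>t})_v\,dt .$$

We bound the part with $t>0$. The other part is handled identically, using $P\mathbf1_{y>t}=-P\mathbf1_{y\le t}$. For $k\in\mathbb Z$, put

$$G_k(v)=\int_{2^k}^{2^{k+1}}|(P\mathbf1_{y>t})_v|\,dt,\qquad b_k^2=4^k\sum_{v:\,y_v>2^k}d_v .$$

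Then $\sum_kb_k^2\le\frac43\|y\|_D^2$, and

$$\|G_k\|_D\le\lambda b_k,\qquad\|G_k\|_\infty\le3\cdot2^k,\qquad\sum_vd_vG_k(v)\le3\cdot2^{-k}b_k^2 .$$

For $i\le k$, it follows that

$$\langle G_i,G_k\rangle_D\le\min(\lambda^2b_ib_k,\ 9\cdot2^{i-k}b_k^2).$$

Use the first bound when $k-i\le2\log_2(1/\lambda)$ and the second otherwise. This gives $\|\sum_kG_k\|_D^2\le C\lambda^2\log(1/\lambda)\|y\|_D^2$. Summing over neurons and applying $U$ proves the theorem. ∎

### A.5 Proof of Proposition 5

For a probe and $\tau>0$, put $Y^\pm_v=e^{\pm i\tau z_v}X_v$. Then

$$\|\Delta_eY^+\|^2-\|\Delta_eY^-\|^2=4\sin(\tau\Delta_ez)\operatorname{Im}\langle X_u,X_v\rangle,$$

and $\|Y^\pm\|_L^2\le2\|X\|_L^2+2\tau^2\|z\|_L^2$. Apply the spectral guarantee to $Y^\pm$ and use $|\sin y-y|\le y^2$. The left side of (4) is then at most $\delta\|X\|_L^2/\tau+4\tau\|z\|_L^2$. Optimizing over $\tau$ gives $4\sqrt\delta\|X\|_L\|z\|_L$. The first claim follows from Step 1 of Appendix A.1.

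For the second claim, take nodes $a_0,a_1,b_0,b_1$. Give $a_0a_1$ and $b_0b_1$ weight $1/\delta$, and give each $a_ib_j$ weight 1. In $\mathcal G'$, change the weight of $a_ib_j$ to $1+(-1)^{i+j}$. The quadratic form changes by $-2(x_{a_0}-x_{a_1})(x_{b_0}-x_{b_1})$, so $\mathcal G'$ is a $\delta$-spectral sparsifier.

Take $f=(1,-1,0,0)$, $g=(0,0,1,-1)$ and $z=(1,1,0,0)$. The left side of (2) is 4, and the right side is at most $4\epsilon\sqrt{8/\delta}$. ∎

### A.6 Proof of Proposition 6

Here $m=\binom n2$ and $\|L\|=n$. The spectral guarantee bounds the squared Frobenius norm of $L'-L$ by $\epsilon^2n^3$. Hence $\sum_e(w'_e)^2\le2m+2\epsilon^2n^3$. Taking traces gives $\sum_ew'_e\ge m/2$. By Cauchy–Schwarz, at least $m^2/(8m+8\epsilon^2n^3)$ weights are nonzero. ∎

### A.7 Proof of Theorem 7

There is a uniform sample space $\Omega$ of size $O(n^2)$ carrying 4-wise independent uniform signs $(s_v)_{v\in V}$ (Alon et al., 1986). For $I\subseteq V$ with $|I|\le2$, let

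$$\chi_I=|\Omega|^{-1/2}\prod_{v\in I}s_v\in\mathbb R^\Omega .$$

These vectors are orthonormal. Checking the four sign patterns gives, for $u\ne v$,

$$\mathrm{ReLU}(\chi_u-\chi_v)=\tfrac12(\chi_\emptyset+\chi_u-\chi_v-\chi_{uv}),\qquad\mathrm{ReLU}(-\tfrac12\chi_{uv})=\tfrac14(\chi_\emptyset-\chi_{uv}).$$

Let $h_v$ be the $v$-th standard basis vector of $\mathbb R^V$, and let $W_1h_v=\chi_v$. Let $W_2$ be the orthogonal projection onto the span of $\{\chi_{uv}:uv\in E_0\}$. Let $W_3=\chi_\emptyset^\top$. All three matrices have norm at most 1.

The message equals $1/4$ on removed edges, in both directions, and 0 on retained edges. Thus $\mathcal A'(h)=0$, whatever the new weights are, while $\sum_v\mathcal A(h)_v=w(E_0)/2$. Since $\|h\|_D^2=\sum_vd_v=2w(E)$, Cauchy–Schwarz gives

$$\|D^{-1}\mathcal A(h)\|_D\ge\frac{w(E_0)}{2\sqrt{2w(E)}}=\frac{w(E_0)}{4w(E)}\|h\|_D .\qquad∎$$
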